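# Community recovery in an arbitrary host graph using weighted common neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lemhadri and Emin proved that a stochastic block model can be recovered exactly once the squared distances between its connectivity profiles exceed a constant times $Q_\infty(\ln n+n/m)$. Here $Q_\infty$ is the largest edge probability and $m$ is the size of the smallest community, so one tiny community voids the guarantee. We show that the condition need only hold for the communities being sought. Given the size and one member of each, a polynomial-time algorithm recovers them exactly, while the graph on all other vertices is arbitrary, provided it is fixed before their edges are drawn. We also recover a planted dense subgraph, within a constant factor of the Kesten–Stigum bound, against an oblivious adversary who chooses the rest of the graph and thins the edges leaving the subgraph. The best previous polynomial-time condition for arbitrary hosts was stronger by a factor of order $n/m$. The main tool is a convex program that reweights the vertices before common neighbors are counted.

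## 1 Introduction

### 1.1 The problem of community recovery

A large network is seldom made of communities from end to end. Some groups of vertices behave alike, and the rest may have a geometry, hubs, overlapping groups or no simple description. One would like to find the groups without modeling the rest. This paper asks whether that requires more signal than finding them in a network that follows the model everywhere.

### 1.2 The stochastic block model

In the *stochastic block model* (SBM), a community is a set of vertices with the same connection probabilities. Lemhadri and Emin [1] adapted the PECOK program [2] to this model, and Giraud and Verzelen [3] obtained partial recovery bounds for it. Their condition asks for neither assortativity nor full rank, and it is the benchmark for general connectivity matrices.

The condition is global, however: every vertex must lie in a large, well-separated community. Polynomial-time algorithms that tolerate an arbitrary remainder have needed polynomially more signal, except for cliques. Section 2.2 reviews them.

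### 1.3 Our approach

PECOK works with the matrix $X^2$ of common-neighbor counts. An arbitrary host can give this matrix many large eigenvalues, among which the communities are lost. We use $X^\top\mathrm{diag}(w)X$ instead. The weights solve a convex program that charges both for lowering a weight and for letting an eigenvalue approach the noise level.

The difficulty is to show that the program keeps the members of a community. We do so by studying its optimal *value*. Inserting an independent random row raises the value by $O(1)$ on average, whatever the other rows are, so discarding a community never pays. This argument sees the noise in typical directions. An operator-norm bound sees it in the worst direction, where the empirical variance of $m$ rows is $n/m$ times larger.

Several ingredients have precedents. Spectral barriers with rank-one updates come from [15, 16]. Log-determinant reweighting is used in [17], after Barthe and Forster, and rows are down-weighted by spectral scores in [10, 18]. Our cleaning steps use the fact that bounded covariance makes a mean stable [11].

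## 2 The stochastic block model

### 2.1 Definitions and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\cdot|_1$, $|\cdot|_\infty$ for entrywise norms. Row $j$ of a matrix $M$, seen as a column vector, is $M_j$. The all-ones matrix is $J$.

We observe the adjacency matrix $X$ of a loopless graph on $[n]$ whose edges are independent, with probabilities $P_{ij}$. In an SBM, vertex $i$ has a label $g_i\in[K]$ with $K\ge2$, and $P_{ij}=Q_{g_ig_j}$ for all $i,j$, where $Q$ is symmetric. Community $G_k$ has size $n_k$, and its *profile* $\mu_k$ is the common value of $P_i$ for $i\in G_k$.

There is no restriction on $K$. Communities of size one, with entries of $Q$ in $\{0,1\}$, encode any fixed graph on the vertices that we are not looking for. We call this graph the *host*. By conditioning, our results cover any random host that is independent of the edges touching the communities sought. Such an adversary is called *oblivious*. One who first sees those edges is *adaptive*.

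### 2.2 Recovery when only part of the graph follows the model

Earlier results fall into three classes.

- The first allows small clusters in the planted partition model [5, 6, 7]. These clusters must still be generated with the same two parameters as the large ones.
- The second allows outliers with arbitrary edges [8]. They must be fewer than the vertices of the smallest community.
- The third is the semirandom model of Feige and Kilian [9], where the host is arbitrary. Cliques are found close to size $\sqrt n$ [12, 13, 14]. For weaker signals, the efficient algorithm of [10] loses a factor $n/m$ against the fully random model. The estimator of [11] avoids this loss but takes exponential time.

## 3 Main results

### 3.1 The reweighting program

Fix $b\ge2$ and let $\lambda_0=1-1/b$. We use two *barriers* $h$. Both equal $-\ln(1-\lambda)$ on $[0,\lambda_0]$. For $\lambda\ge\lambda_0$,

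$$h(\lambda)=\ln b+(b-1)\ln(\lambda/\lambda_0)\quad\text{(logarithmic)},\qquad h(\lambda)=\ln b+b(\lambda-\lambda_0)\quad\text{(linear)}.$$

Both are increasing and continuously differentiable. Given a family $\mathcal Z=(\mathcal Z_1,\dots,\mathcal Z_N)$ of subsets of $\mathbb R^d$, consider

$$\mathbf W:\qquad \mathcal V(\mathcal Z)=\min_{w\in(0,1]^N,\ z_j\in\mathcal Z_j}\ \sum_j\ln\frac1{w_j}+\mathrm{tr}\,h(\Sigma),\qquad \Sigma=\sum_jw_jz_jz_j^\top .$$

With the logarithmic barrier, each $\mathcal Z_j$ is a single point. With the linear barrier, it is a point or an orthant $\{z:z\ge y_j\}$. When the $z_j$ are rows of $X$, the entries of $\Sigma$ are weighted counts of common neighbors.

Lemma 1 shows that $\mathbf W$ is convex after a change of variables. As is customary, we treat convex programs of polynomial size as exactly solvable in polynomial time.

### 3.2 Exact recovery

**Definition:** let $\mathcal K\subseteq[K]$ index the communities sought. Let $m=\min_{k\in\mathcal K}n_k$, let $L\in(0,1]$ satisfy $Q_{kl}\le L$ for all $k\in\mathcal K$ and $l\in[K]$, and put

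$$\Delta_{\mathcal K}=\min_{k\in\mathcal K,\ l\in[K]\setminus\{k\}}\ \sum_{s\in\mathcal K}n_s(Q_{sk}-Q_{sl})^2 .$$

**Remark 1:** None of these quantities involves the host. For $\mathcal K=[K]$ and $L=Q_\infty$, they are the quantities of [1].

**Remark 2:** The sum has to be restricted to $\mathcal K$. If an outsider connects to these communities as a member does, its host edges could be a frozen sample of a member's edges, and nothing would expose it.

**Assumption:** $\ \Delta_{\mathcal K}\ge c\,L\,(\ln n+n/m)$.

**Theorem 1** *For every $r>0$ there are a constant $c$ and a randomized polynomial-time algorithm such that, under the assumption, the following holds with probability at least $1-n^{-r}$. Given $X$, $L$, the sizes $(n_k)_{k\in\mathcal K}$ and any seeds $i_k\in G_k$ for $k\in\mathcal K$, the algorithm returns $(G_k)_{k\in\mathcal K}$ exactly.*

The seeds name the target, since the host may contain another family of the same kind.

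For a dense community we can also drop the requirement that its members share a profile. The adversary then has both powers of the Feige–Kilian model, in oblivious form.

**Theorem 2** *For every $r>0$ there are a constant $c$ and a randomized polynomial-time algorithm with the following property. Let $|S|=m$ and $q<p$. Suppose that $P_{ij}=p$ for $i,j\in S$, that $P_{ij}\le q$ for $i\in S$ and $j\notin S$, and that*

$$m(p-q)^2\ge c\,p\,(\ln n+n/m).$$

*The other entries of $P$ are arbitrary. With probability at least $1-n^{-r}$, given $X,p,q,m$ and any seed $i\in S$, the algorithm returns $S$ exactly.*

**Corollary** *In Theorem 2, and in Theorem 1 with $|\mathcal K|=1$, no seed is needed to output at most $n/m$ disjoint sets, one of which is the community.*

To see this, run the algorithm from every vertex. Keep a set of size $m$ if it is the output from each of its own vertices. Two kept sets that meet are equal.

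## 4 Comparison with previous results

Take one community of size $m$, with probability $p$ inside and $q$ on its boundary. The table lists sufficient lower bounds on $m(p-q)^2/p$, up to constants.

| Host | Time | Recovery | Bound |
|---|---|---|---|
| Fully random [4] | polynomial | exact | $\ln n+n/m$ |
| Planted clusters of any sizes [7] | polynomial | exact | $(n/m)\ln n$ |
| Arbitrary, adaptive [10] | polynomial | approximate | $(n/m)^2\ln(2n/m)$ |
| Arbitrary, adaptive [11] | exponential | approximate | $(n/m)\ln(2n/m)$ |
| Arbitrary, oblivious (Theorem 2) | polynomial | exact | $\ln n+n/m$ |

For example, let $q=1/2$ and $m=n^{3/4}$. The algorithm of [10] needs $p-q$ of order at least $n^{-1/8}$, and so does thresholding the centered common-neighbor count of each pair. Theorem 2 needs order $n^{-1/4}$, as in a random host.

For cliques ($p=1$, $q=1/2$), Theorem 2 needs $m\gtrsim\sqrt n$. The bounds in [12], [13] and [14] are $n^{1/2+\varepsilon}$, $\sqrt n\ln^2n$ and $\sqrt{n\ln n}$.

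The results [10–14] allow an adaptive adversary, and ours do not. We know of no better earlier bounds for an oblivious one. Whether the bound of [11] can be reached in polynomial time against an adaptive adversary is not settled here.

Both terms of our condition are already present without any host. The term $\ln n$ is needed for exact recovery of two equal communities [23]. The term $n/m$ is the Kesten–Stigum bound. Improving it polynomially would refute the planted clique conjecture, and low-degree lower bounds support it at other densities when $m\ge\sqrt n$ and $p\asymp q$ [20].

## 5 Proofs

Constants $C,C_0,C_1$ depend only on $r$, and $c$ is chosen last. "With high probability" (w.h.p.) means with failure probability at most $n^{-r'}$, where $r'$ is large enough for our polynomially many union bounds.

In Theorem 1, let $W=\bigcup_{k\in\mathcal K}G_k$. In Theorem 2, let $W=S$ and $L=p$. The left side of either hypothesis is at most $nL^2$, so

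$$nL\ge c\ln n,\qquad mL\ge c. \tag{1}$$

Let $E$ equal $X-P$ on the entries whose row or column is in $W$, and $0$ elsewhere. We use three standard facts.

- If edges are independent with probabilities at most $L$, and $nL\ge\ln n$, then the centered adjacency matrix has norm at most $C\sqrt{nL}$ w.h.p. [21, Theorem 5.2]. Applied to the edges touching $W$, this gives, for some $C_0\ge1$,
$$\|E\|^2\le C_0\,nL. \tag{2}$$
- If $\xi$ has independent centered Bernoulli entries of variance at most $L$, and $v$ is fixed, then Bernstein's inequality gives w.h.p.
$$|\langle\xi,v\rangle|\le C\big(\|v\|\sqrt{L\ln n}+|v|_\infty\ln n\big). \tag{3}$$
- If $f$ is a convex 1-Lipschitz function of independent $[0,1]$-valued variables, then [22, Theorems 6.7 and 6.10 and their proofs]
$$\mathbb E\,e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}\qquad(\lambda\ge0). \tag{4}$$

### 5.1 Proof of Theorem 1

The first two lemmas serve for both theorems.

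**Lemma 1** *The program $\mathbf W$ has a minimizer and is convex in suitable variables. At a minimizer, let $R=h'(\Sigma)$. Then:*

*(a) $w_jz_j^\top Rz_j\le1$, with equality if $w_j<1$. Moreover $\|R\|\le b$, $\mathrm{tr}(R\Sigma)\le N$ and $\mathrm{tr}\,R\le d+N$.*

*(b) Adding a point $z$ to the family increases $\mathcal V$ by at most $2\|R^{1/2}z\|$.*

*(c) For the logarithmic barrier and any $M\succeq0$, $\ \mathrm{tr}\,h(\Sigma+M)\le\mathrm{tr}\,h(\Sigma)+2b\,\mathrm{tr}[(I+\Sigma)^{-1}M]$.*

**Lemma 2** *Fix a family $\mathcal Z$ and $\mu\in\mathbb R^d$. Let $\xi_1,\dots,\xi_t\in\mathbb R^d$ have independent centered Bernoulli entries of variance at most $L$. Suppose $t\ge b$ and $d+N+t\le2n$. With probability at least $1-e^{-nL/8}$, adding the points $(\mu+\xi_j)/\sqrt{nL}$ increases $\mathcal V$ by at most $t\big(4+2\|\mu\|\sqrt{b/(nL)}\big)$.*

Put $\eta=L(\ln n+n/m)$.

**Lemma 3** *From $X,L,m$ one can compute in polynomial time vectors $\widehat P_1,\dots,\widehat P_n$ such that, w.h.p., $\|\widehat P_i-\mu_k\|^2\le C\eta$ for all $k\in\mathcal K$ and $i\in G_k$.*

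Profiles alone do not identify the communities, because an outsider can imitate a profile on the host columns. We therefore let tentative members vote, and we constrain the voters spectrally.

Let $\hat\mu_k=\widehat P_{i_k}$. Let $\mathcal A$ be the set of matrices $a\in[0,1]^{n\times\mathcal K}$ such that

$$\sum_ja_{jk}=n_k,\qquad\sum_ka_{jk}\le1,\qquad\sum_ja_{jk}(X_j-\hat\mu_k)(X_j-\hat\mu_k)^\top\preceq C_1n_k\eta\,I .$$

By (2), Lemma 3 and $nL\le n_k\eta$, the true membership matrix $A$ lies in $\mathcal A$ for a suitable $C_1$. Write $\mathrm{clip}$ for the projection onto $[0,L]$ and $a_{:s}$ for column $s$ of $a$. Define

$$\varphi_a(x)=\Big(\sqrt{n_s}\ \mathrm{clip}\big(\langle a_{:s},x\rangle/n_s\big)\Big)_{s\in\mathcal K}.$$

This map is 1-Lipschitz, since $\sum_s\langle a_{:s},x\rangle^2/n_s\le\sum_{s,j}a_{js}x_j^2\le\|x\|^2$. Starting from any $a\in\mathcal A$, iterate the semi-definite program

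$$a^+\in\arg\min_{a'\in\mathcal A}\ \sum_{l,k}a'_{lk}\,\hat\gamma_{lk},\qquad\hat\gamma_{lk}=\|\varphi_a(X_l)-\varphi_a(\hat\mu_k)\|.$$

Let $D=|a-A|_1$ and $D^+=|a^+-A|_1$. We show that w.h.p. $D^+\le D/2$ for every $a\in\mathcal A$. Rounding after $\lceil\log_2n\rceil+3$ steps then gives $A$.

*Votes of the true members.* Fix $l$. Let $\bar x_s=\langle A_{:s},X_l\rangle/n_s$ and $\zeta_s=n_s(\mathrm{clip}(\bar x_s)-\mathbb E\bar x_s)^2/L$. The clipped deviation never exceeds $L$, so Bernstein's inequality gives $\mathbb P(\zeta_s>x)\le2e^{-3x/8}$. Hence $\mathbb Ee^{\zeta_s/4}\le5$.

The $\zeta_s$ are independent and $|\mathcal K|\le n/m$, so $L\sum_s\zeta_s\le C\eta$ w.h.p. The missing loop at $l$ shifts one mean by at most $L/n_s$. Thus, for all $l$,

$$\|\varphi_A(X_l)-\varphi_A(P_l)\|^2\le C\eta. \tag{5}$$

*Effect of wrong voters.* Put $e_l=\|\varphi_a(X_l)-\varphi_A(X_l)\|$ and $f_k=\|\varphi_a(\mu_k)-\varphi_A(\mu_k)\|$. The vector $v=a_{:s}-A_{:s}$ sums to zero, so $Xv=\sum_jv_j(X_j-\hat\mu_s)$. Since $|v_j|\le a_{js}+A_{js}$, Cauchy–Schwarz and the spectral constraints give $\|Xv\|^2\le2C_1n_s\eta|v|_1$. We divide by $n_s$ and sum over $s$. For the $f_k$ we also use $\mu_k=X_l-E_l$ for $l\in G_k$. This yields

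$$\sum_le_l^2\le2C_1\eta D,\qquad\sum_kn_kf_k^2\le4C_1\eta D+2\|E\|^2D/m\le C\eta D. \tag{6}$$

*Contraction.* The ideal cost $\gamma_{lk}=\|\varphi_A(P_l)-\varphi_A(\mu_k)\|$ is zero for $l\in G_k$ and at least $\sqrt{\Delta_{\mathcal K}}$ otherwise. Therefore $\langle a^+-A,\gamma\rangle\ge\sqrt{\Delta_{\mathcal K}}D^+/2$. By (5) and Lemma 3, for large $c$,

$$|\hat\gamma_{lk}-\gamma_{lk}|\le\tfrac14\sqrt{\Delta_{\mathcal K}}+e_l+f_k .$$

Optimality gives $\langle a^+-A,\hat\gamma\rangle\le0$. The matrix $(|a^+_{lk}-A_{lk}|)$ has row sums at most $2$ and column sums at most $2n_k$. By Cauchy–Schwarz and (6),

$$\tfrac14\sqrt{\Delta_{\mathcal K}}\,D^+\le\sum_{l,k}|a^+_{lk}-A_{lk}|(e_l+f_k)\le C\sqrt{D^+\eta D}.$$

So $D^+\le C\eta D/\Delta_{\mathcal K}\le D/2$. None of the events used depends on the choice of seeds. ∎

#### 5.1.1 Proof of Lemma 1

Sublevel sets of the objective are compact, so a minimizer exists.

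*Convexity.* The linear barrier is convex and increasing, so $\mathrm{tr}\,h$ is convex and monotone. In the variables $(w_j,\zeta_j)$ with $\zeta_j=w_jz_j$, the constraints are linear and $\zeta_j\zeta_j^\top/w_j$ is matrix-convex.

For the logarithmic barrier use $u_j=\ln w_j$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Then

$$\lambda_1\cdots\lambda_\ell=\max_{\|\omega\|=1}\ \sum_{j_1<\dots<j_\ell}e^{u_{j_1}+\dots+u_{j_\ell}}\langle z_{j_1}\wedge\dots\wedge z_{j_\ell},\omega\rangle^2$$

is log-convex in $u$. Hence $\sum_a(\ln\lambda_a-x)_+=\max_{\ell\ge0}[\ln(\lambda_1\cdots\lambda_\ell)-\ell x]$ is convex in $u$ for each $x$. Since $\lambda h'(\lambda)$ is nondecreasing, $h$ is a positive mixture of the functions $\lambda\mapsto(\ln\lambda-x)_+$. So $\mathrm{tr}\,h(\Sigma)$ is convex in $u$.

*A variational formula.* Let $\phi(\tau)=\ln\tau$ for the logarithmic barrier and $\phi(\tau)=\tau-1$ for the linear one. Direct calculation gives

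$$h(\lambda)=\min_{\tau\ge1,\ \tau>\lambda}\,[-\ln(\tau-\lambda)+b\phi(\tau)],$$

with $h'(\lambda)=1/(\tau-\lambda)\le b$ at the optimal $\tau$. We claim that

$$\mathrm{tr}\,h(\Sigma)=\min_{T\succeq I,\ T\succ\Sigma}\ [-\ln\det(T-\Sigma)+b\,\mathrm{tr}\,\phi(T)]. \tag{7}$$

Work in an eigenbasis of $\Sigma$. A diagonal $T$ attains the left side, with $(T-\Sigma)^{-1}=h'(\Sigma)$. In the linear case, Hadamard's inequality for $T-\Sigma$ shows that no $T$ does better. In the logarithmic case, rewrite the objective as $-\ln\det(I-\Sigma^{1/2}T^{-1}\Sigma^{1/2})-(b-1)\ln\det T^{-1}$ and apply Hadamard's inequality to both determinants.

(a) The first claim is the first-order condition in $w_j$. Summing it gives $\mathrm{tr}(R\Sigma)\le N$. Also $h'(\lambda)\le\tau h'(\lambda)=1+\lambda h'(\lambda)$, which bounds $\mathrm{tr}\,R$.

(b) Keep the old variables and the optimal $T$ in (7), and give $z$ the weight $w$. With $x=z^\top Rz$, the extra cost is $-\ln w-\ln(1-wx)$. If $x\le1/2$, the weight $1$ costs at most $2x$. Otherwise the weight $1/(2x)$ costs $\ln(4x)$. In each case the cost is at most $2\sqrt x$.

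(c) Use $T+M$ in (7) for $\Sigma+M$. The increase is at most $b\,\mathrm{tr}(T^{-1}M)$, and $T\succeq(I+\Sigma)/2$. ∎

#### 5.1.2 Proof of Lemma 2

Add the points one at a time, solving $\mathbf W$ again after each. The matrix $R_j$ available before step $j$ is a function of $\xi_1,\dots,\xi_{j-1}$. By Lemma 1, $\|R_j\|\le b$ and $\mathrm{tr}\,R_j\le2n$, and step $j$ costs at most

$$2\|\mu\|\sqrt{b/(nL)}+Y_j,\qquad Y_j=2\|R_j^{1/2}\xi_j\|/\sqrt{nL}.$$

Given the past, $Y_j$ has mean at most $2\sqrt{L\,\mathrm{tr}R_j/(nL)}<3$. It is a convex function of $\xi_j$ with Lipschitz constant $2\sqrt{b/(nL)}$. Applying (4) conditionally at each step gives

$$\mathbb P\Big(\sum_jY_j>4t\Big)\le e^{-tnL/(8b)}\le e^{-nL/8}.\qquad∎$$

#### 5.1.3 Proof of Lemma 3

Fix $k\in\mathcal K$ and $i\in G_k$. Send each vertex other than $i$ to one of three parts $V_1,V_2,V_3$, independently and uniformly. Call the split *good* if each part contains at least $m/6$ members of $G_k$. By (1), this has probability at least $1/2$. Fix a good split. In Steps 1 and 2, all vectors are restricted to the columns in $V_2$.

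*Step 1: a small subspace that nearly contains the profile.* Solve $\mathbf W$ with the logarithmic barrier, $b=m/(96e^6C_0)\ge2$, and the family $\mathcal Z$ of points $y_j=X_j/\sqrt{nL}$, $j\in V_1$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $1$. For these eigenvalues $\lambda h'(\lambda)=b-1$, so Lemma 1(a) gives $\mathrm{rank}\,\Pi\le Cn/m$.

Let $S=G_k\cap V_1$ and $t=|S|$, and let $\bar w$ be the mean weight on $S$. For $j\in S$, write $y_j=\nu+e_j$ with $\nu=\mu_k/\sqrt{nL}$. From $\nu\nu^\top\preceq2y_jy_j^\top+2e_je_j^\top$ and (2), we get $t\bar w\,\nu\nu^\top\preceq2C_0(I+\Sigma)$. Equivalently,

$$\nu^\top(I+\Sigma)^{-1}\nu\le\frac{2C_0}{t\bar w}. \tag{8}$$

We claim that $\bar w>e^{-6}/2$ w.h.p. Lemma 1(a) and $\|y_j\|^2\le1/L$ already give $\bar w\ge L/b\ge n^{-2}$.

For each power of two $\gamma\in[n^{-2},1/2]$, form $\mathcal Z_\gamma$ from $\mathcal Z$ by replacing every $y_j$, $j\in S$, with a copy of $\sqrt{2\gamma}\,\nu$. This family is independent of $(e_j)_{j\in S}$. By Lemma 2 with $\mu=0$, w.h.p. for all these $\gamma$, adding the points $e_j$ to $\mathcal Z_\gamma$ costs at most $4t$.

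Take a minimizer for this enlarged family. Let $w'_j$ be the weight of the $j$-th copy and $w''_j$ that of $e_j$. We have

$$\gamma w'_jw''_j\,y_jy_j^\top\preceq w'_j\,2\gamma\,\nu\nu^\top+w''_j\,e_je_j^\top .$$

Giving $y_j$ the weight $\gamma w'_jw''_j$ therefore shows that

$$\mathcal V(\mathcal Z)\le t\ln(1/\gamma)+\mathcal V(\mathcal Z_\gamma)+4t. \tag{9}$$

Conversely, in $\mathcal Z_\gamma$ give weight $1$ to the copies, and keep the optimal weights of $\mathcal Z$ outside $S$. The resulting matrix is at most $\Sigma+2\gamma t\,\nu\nu^\top$. By Lemma 1(c), (8) and Jensen's inequality,

$$\mathcal V(\mathcal Z_\gamma)\le\mathcal V(\mathcal Z)+t\ln\bar w+8C_0b\,\gamma/\bar w. \tag{10}$$

Adding (9) and (10), and using $t\ge m/6$, we obtain

$$\ln\frac\gamma{\bar w}\le4+\frac1{2e^6}\cdot\frac\gamma{\bar w}.$$

If $\bar w\le e^{-6}/2$, one of our values of $\gamma$ has $\gamma/\bar w\in[e^6,2e^6)$, and the inequality gives $6\le5$. This proves the claim. By (8),

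$$\|(I-\Pi)\mu_k\|^2\le2nL\,\nu^\top(I+\Sigma)^{-1}\nu\le CnL/m .$$

*Step 2: candidates.* The rows in $S'=G_k\cap V_3$ are independent of $\Pi$. The function $(\sum_{j\in S'}\|\Pi E_j\|^2)^{1/2}$ is convex and 1-Lipschitz, with mean at most $(|S'|L\,\mathrm{rank}\,\Pi)^{1/2}$. By (4) and (1), w.h.p. some $j\in S'$ satisfies

$$\|\Pi E_j\|^2\le C(nL+\ln n)/m\le C\eta .$$

So one of the vectors $\mathrm{clip}(\Pi X_j)$, $j\in V_3$, is within squared distance $C\eta$ of $\mu_k$ on $V_2$.

*Step 3: selection.* Rotate the roles of the three parts, and form all concatenations of one candidate for each part. Repeat with $n$ independent splits, one of which is good w.h.p. This gives at most $n^4$ vectors in $[0,L]^{[n]\setminus\{i\}}$. They are independent of $X_i$, and one of them is within squared distance $C\eta$ of $\mu_k$. By (3), w.h.p. each candidate $v$ satisfies

$$2|\langle E_i,v-\mu_k\rangle|\le\tfrac12\|v-\mu_k\|^2+CL\ln n .$$

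Expanding $\|X_i-v\|^2$ shows that the candidate closest to $X_i$ also has squared error at most $C\eta$. Take it as $\widehat P_i$, with $0$ in coordinate $i$, which adds at most $L^2$ to the error. ∎

### 5.2 Proof of Theorem 2

Put $\delta=p-q$, $\theta=(p+q)/2$ and $\varepsilon=1/100$. By (1), (2), (3) and the hypothesis, for any fixed set $F$ of size at most $m$, w.h.p.

$$\|E\|\le C\delta m/\sqrt c,\qquad|E1_F|_\infty\le C\delta m/\sqrt c. \tag{11}$$

Fix the seed $i$ and split the other vertices uniformly at random into $V_1,V_2$. Since $m\ge c\ln n$, the sets $S_1=S\cap V_1$ and $S_2=S\cap V_2$ both have at least $m/3$ vertices w.h.p. We condition on such a split.

**Lemma 4** *From the edges between $V_1$ and $V_2$, one can compute at most $n^2$ subsets of $V_2$ such that, w.h.p., one of them, $U$, satisfies $|U|\le Cm$ and $|U\cap S|\ge m/C$.*

**Lemma 5** *Let $U\subseteq[n]$, $S'=S\cap U$ and $s=|S'|$. Suppose that $\|E\|\le\varepsilon\delta s$ and that $|(E1_{S'})_l|\le\varepsilon\delta s$ for all $l\in U$. Given $X,p,q,U,s$ and any $F\subseteq U$ with $|F\triangle S'|\le\varepsilon^2s$, one can compute $S'$ in polynomial time.*

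Let $U$ be the first set of Lemma 4 with the stated properties, and let $S'=S\cap U$ and $s=|S'|$. These sets are independent of the edges inside $V_2$. So the second bound of (11) holds for $S'$ on the coordinates in $V_2$, and the hypotheses on $E$ in Lemma 5 hold for large $c$.

Solve the correlation clustering relaxation (see [19]) on $U$:

$$\max\ \langle X_{U\times U}-\theta J,Z\rangle\quad\text{subject to}\quad Z\succeq0,\ \ Z_{jl}\ge0,\ \ Z_{jj}=1 .$$

Let $Z$ be optimal. Let $Z'$ be block diagonal, equal to $J$ on $S'$ and to $Z$ on $U\setminus S'$. Then $Z'$ is feasible. The difference $H=Z'-Z$ vanishes on the host, is nonnegative inside $S'$, and is nonpositive between $S'$ and $U\setminus S'$. Its nuclear norm is at most $2|U|$. Hence

$$0\ge\langle X_{U\times U}-\theta J,H\rangle\ge\tfrac\delta2|H|_1-2|U|\,\|E\|,$$

and $|H|_1\le Cm^2/\sqrt c$. For some $j\in S'$, the set $F=\{l:Z_{jl}\ge1/2\}$ therefore satisfies $|F\triangle S'|\le2|H|_1/s\le\varepsilon^2s$. Lemma 5 now gives $S'$.

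By (11), the vertices of $V_2$ with at least $\theta s$ neighbors in $S'$ form $S_2$. Likewise, the vertices other than $i$ with at least $\theta|S_2|$ neighbors in $S_2$ form $S\setminus\{i\}$.

The algorithm tries all choices of $U$, $j$ and $s$, and keeps the outputs of size $m-1$. This list has at most $n^4$ sets, is independent of $X_i$, and contains $S\setminus\{i\}$. A set $F$ in the list contains in expectation at most $p(m-1)-\delta|F\setminus S|$ neighbors of $i$, with equality for $S\setminus\{i\}$. By (3), the set $F$ with the most neighbors of $i$ satisfies $|F\setminus S|\le Cm/\sqrt c$ w.h.p.

A last application of Lemma 5, with $U=[n]$ and starting set $F\cup\{i\}$, returns $S$. A union bound over $i\in S$ ends the proof. ∎

#### 5.2.1 Proof of Lemma 4

Restrict all vectors to $V_2$. Solve $\mathbf W$ with the linear barrier, $b=2np/(m\delta^2)\ge2$, and the orthants

$$\mathcal Z_j=\{z:\ z\ge(X_j-q\mathbf 1)/\sqrt{np}\},\qquad j\in V_1 .$$

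Let $t=|S_1|$. The hypothesis gives $b/t\le6/c$.

For $j\in S_1$, the orthant $\mathcal Z_j$ contains $(\delta1_{S_2}+E_j)/\sqrt{np}$. Let $\mathcal Z^-$ be the family without the indices in $S_1$. It is independent of these $E_j$. Monotonicity of $\mathrm{tr}\,h$ and Lemma 2 give, w.h.p.,

$$\mathcal V(\mathcal Z^-)+\sum_{j\in S_1}\ln\frac1{w_j}\le\mathcal V(\mathcal Z)\le\mathcal V(\mathcal Z^-)+7t .$$

So at least half of the $j\in S_1$ have $w_j\ge e^{-14}$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $1$. Since $R\succeq b\Pi$, Lemma 1(a) gives $\|\Pi z_j\|^2\le e^{14}/b$ for these $j$. Put $u=1_{S_2}/\sqrt{|S_2|}$. As $\sum_jw_j\langle(I-\Pi)z_j,u\rangle^2\le1$, one of these $j$ also satisfies

$$\langle(I-\Pi)z_j,u\rangle^2\le2e^{14}/t .$$

On the other hand, $z_j\in\mathcal Z_j$ and (11) give

$$\langle z_j,u\rangle\ge\frac{\delta\sqrt{|S_2|}}{2\sqrt{np}}\ge\frac1{\sqrt{6b}} .$$

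For large $c$, it follows that $\langle\Pi z_j,u\rangle\ge1/(3\sqrt b)$. The unit vector $v=\Pi z_j/\|\Pi z_j\|$ thus has $\langle v,u\rangle\ge\rho:=e^{-7}/3$.

Let $U=\{l:v_l\ge\rho/(2\sqrt{|S_2|})\}$. Then $|U|\le4m/\rho^2$. Coordinates outside $U$ contribute at most $\rho/2$ to $\langle v,u\rangle$, so Cauchy–Schwarz gives $|U\cap S_2|\ge\rho^2|S_2|/4$. It suffices to output all upper level sets of all the vectors $\Pi z_j$. ∎

#### 5.2.2 Proof of Lemma 5

Restrict all vectors to $U$. Suppose $|F\triangle S'|\le D\le\varepsilon^2s$. We construct $F^+$ with $|F^+\triangle S'|\le D/2$. Repeating until $D<1$ proves the lemma.

The variables are $a\in[0,1]^U$ and vectors $z_j$, subject to

$$|a-1_F|_1\le D,\qquad z_j\ge\frac{X_j-q\mathbf 1-\delta1_F}{\delta s},\qquad\sum_ja_jz_jz_j^\top\preceq4\varepsilon^2I .$$

With $\nu=1_F+\sum_ja_jz_j$, minimize $\Psi_1+\Psi_2$, where

$$\Psi_1=\sum_l\big(\nu_l-\tfrac14\big)_+,\qquad\Psi_2=\sum_ja_j\big(-\langle z_j,1_F\rangle-3\varepsilon\big)_+ .$$

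This is a semi-definite program in $(a_j,a_jz_j)$. At an optimum, set $F^+=\{l:\nu_l\ge1/2\}$.

*A feasible point.* For $j\in S'$, let

$$z_j^*=\frac{E_j+\delta(1_{S'}-1_F)}{\delta s}.$$

It satisfies the lower bound on $z_j$, with equality on $S'$. The matrix with rows $z_j^*$ has norm at most $\varepsilon+\sqrt{D/s}\le2\varepsilon$. So $(1_{S'},z^*)$ is feasible. Its vector $\nu^*=1_{S'}+E1_{S'}/(\delta s)$ is entrywise within $\varepsilon$ of $1_{S'}$. Also $|\langle z_j^*,1_{S'}\rangle|\le2\varepsilon$.

Using $(y-\varepsilon)_+\le y^2/(4\varepsilon)$, we bound its $\Psi_2$ by $\sum_j\langle z_j^*,1_F-1_{S'}\rangle^2/(4\varepsilon)\le\varepsilon D$. Hence, at the optimum,

$$\Psi_1+\Psi_2\le\sum_{l\in S'}\big(\nu^*_l-\tfrac14\big)+\varepsilon D. \tag{12}$$

*Missed members.* At the optimum, $|a-1_{S'}|_1\le2D$. Let

$$\xi=\sum_{j\notin S'}a_jz_j-\sum_{j\in S'}(1-a_j)z_j^* .$$

The two spectral bounds give $\|\xi\|\le4\varepsilon\sqrt D$. On the coordinates in $S'$ we have $z_j\ge z_j^*$ for $j\in S'$, and so $\nu\ge\nu^*+\xi$ there. A member $l\notin F^+$ must have $\xi_l\le-1/4$. Therefore $|S'\setminus F^+|\le256\varepsilon^2D$.

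*Accepted outsiders.* By the definition of $\Psi_2$,

$$\sum_{j\notin S'}a_j\langle z_j,1_F\rangle\ge-\Psi_2-3\varepsilon\sum_{j\notin S'}a_j .$$

Replacing $1_F$ by $1_{S'}$ changes the left side by at most $2\varepsilon\sqrt{2D}\sqrt D\le3\varepsilon D$. Together with $|\langle z_j^*,1_{S'}\rangle|\le2\varepsilon$, this gives $\langle\xi,1_{S'}\rangle\ge-\Psi_2-9\varepsilon D$. Consequently

$$\Psi_1+\Psi_2\ge\sum_{l\in S'}\big(\nu^*_l-\tfrac14\big)-9\varepsilon D+\tfrac14|F^+\setminus S'| .$$

Comparison with (12) gives $|F^+\setminus S'|\le40\varepsilon D$. Finally, $256\varepsilon^2+40\varepsilon<1/2$. ∎
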